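# When a Ceiling on Mean-Reverting Variance Creates Dragon Kings

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributions of realized volatility (RV) have been reported to follow a power law, rise above it ("potential Dragon Kings") and then plunge ("negative Dragon Kings"). We identify a class of models in which the plunge forces the rise. Take the linearly mean-reverting variance with a Beta Prime steady state and confine it below a high ceiling by changing its noise. The change may be any stationary one, Markovian or not, whose relative size is at most proportional to the ratio of the variance to the ceiling. If the tail exponent of RV is strictly between 2 and 4, we prove that for every fixed window the tail of realized variance obeys an equal-area sum rule and overshoots its power law. This includes RV computed from finitely many returns, with or without leverage.

For the modified Generalized Beta model of Liu and Serota, we find the high-ceiling tail of continuously sampled realized variance exactly, as a Laplace transform in the window. We prove that it has no overshoot at any fixed window when the exponent is 4 or more, so the threshold is sharp. For long windows this tail is a heat trace on a sphere whose dimension, possibly fractional, is the tail exponent. Below the threshold, when window and ceiling grow together at the appropriate rate, the whole distribution converges to an explicit truncated Lévy flight.

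## 1. Introduction

Generalized Beta (GB) distributions [1] arise in finance as steady states of mean-reverting stochastic differential equations (SDE) for the variance of returns [2, 3]. Liu and Serota [4] added a factor to such an SDE which turns the noise off at a ceiling. The resulting modified GB (mGB) distribution has a long power-law stretch that ends at a finite value. They fitted it to S&P500 realized volatility (RV) in order to decide whether the largest events stay on the power law (Black Swans), lie above it (Dragon Kings, DK [5]) or lie below it (negative Dragon Kings, nDK [6]).

Two questions were left open there and in the sequel [7]. The data rise above the power law just before they plunge, and these "potential DK" were not derived from a model. Also, the SDE describes instantaneous variance, whereas RV is a time average, whose distribution was not found.

Our first goal is to show that the rise and the plunge have a common cause. Linear mean reversion fixes the mean of realized variance, so whatever a ceiling removes from the mean must reappear elsewhere. Suppose that the ceiling acts on the noise, that its effect sets in at most linearly, and that the tail exponent of RV is between 2 and 4. We prove that the lost mean then reappears entirely on the scale of the ceiling, as an excess over the power law (Theorem 1). The idea that a conservation law can force a maximum in a cutoff function is familiar from the scaling theory of percolation [8]. The work here is to prove, uniformly over mechanisms, that the bulk of the distribution absorbs a negligible part of the loss.

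Our second goal is to solve the averaging problem for mGB with a high ceiling (Theorems 2 and 4), and to show that exponent 4 is its exact threshold at every fixed window (Theorem 3). Without a ceiling, the tail amplitude follows from Yor's formula for exponential functionals [9]. Hypergeometric formulas for integrals of Jacobi-type diffusions appear in [10, 11], and our spectral calculation is of that kind. Stable limits for integrals of diffusions are proved in [12], and [13] explains in general why mixtures of exponentials occur as their jump measures. In the theory of truncated Lévy flights [14, 15, 16] the cutoff is postulated and only lowers the power law. The cutoff derived here first raises it. To our knowledge, neither the sum rule nor the threshold has appeared before.

In Sec. 2 we define the class of models and prove the sum rule. In Sec. 3 we solve the mGB model and establish the threshold. In Sec. 4 we obtain the full long-window distribution and discuss market volatility. Sec. 5 collects the conclusions.

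## 2. Realized Variance under a Ceiling

Consider the variance process

$$
dx=-\gamma(x-\theta)\,dt+\sigma\sqrt{x\,(1+x/\beta_2)\,G_t}\;dW_t . \tag{1}
$$

The choice $G=1$ is the Beta Prime model [3]. The choice $G=1-x/\beta_1$ is the SDE of [4], for which the volatility $\sqrt x$ has an mGB steady state with $\alpha=2$. Measuring $x$ in units of $\beta_2$ and time in units of $2\beta_2/\sigma^2$ gives

$$
dX=(p-qX)\,dt+\sqrt{2X(1+X)G_t}\;dW_t,\qquad p,q>0 . \tag{2}
$$

From now on

$$
\beta=\beta_1/\beta_2,\qquad \theta=p/q,\qquad \kappa=q+1,\qquad c=1/B(p,\kappa).
$$

Fix $K,\eta>0$. We call a solution of (2) *admissible* if $G\ge0$ is progressively measurable, $(X_t,G_t)$ is stationary, and

$$
0\le X_t\le\beta,\qquad |G_t-1|\le K\,(X_t/\beta)^{\eta}. \tag{3}
$$

Thus $G$ may depend on the past and on hidden factors. Any Lipschitz function of $X/\beta$ that equals 1 at zero satisfies the second condition with $\eta=1$.

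Up to a constant factor, $RV^2$ over a window $T$ is one of

$$
R=A_T=\int_0^T X_t\,dt,\qquad\text{or}\qquad R=\sum_{i=1}^n r_i^2,\quad r_i=\int_{(i-1)T/n}^{iT/n}\sqrt{X_t}\,dW'_t . \tag{4}
$$

Here the $r_i$ are de-trended returns. The pair $(W,W')$ is a Brownian motion in the underlying filtration $(\mathcal F_t)$, with any constant correlation.

Let $R_*$ be the same functional (4) with $X_t$ replaced by $\xi_t=e^{\sqrt2W_t-\kappa t}$, and put

$$
D=\frac c\kappa\,\mathbb E R_*^{\kappa},\qquad H_\beta(x)=\frac{\mathbb P(R>x)}{D\,x^{-\kappa}} . \tag{5}
$$

We will see that $Dx^{-\kappa}$ is the Black Swan line, so the tail exponent of RV is $2\kappa$. By DK we mean that $H_\beta$ exceeds 1 far in the tail by an amount that does not vanish as $\beta\to\infty$. This is the counterpart, for the true distribution, of the "potential DK" of [4].

**Theorem 1.** *Fix $p,q,K,\eta,T$, the correlation, and one of the functionals (4). The following hold for all large $\beta$, uniformly over admissible processes.*

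*(i) (Power law and nDK.) $H_\beta(x)\to1$ when $x\to\infty$ and $x/\beta\to0$. For every $j>0$, $H_\beta(x)\le C_j\min\{1,(\beta/x)^j\}$.*

*(ii) (Sum rule.) If $\eta>q$, there are $C,\delta_0>0$ such that, for $1/\beta\le\delta\le\delta_0$,*

$$
\left|\int_\delta^\infty\big(H_\beta(a\beta)-1\big)\,a^{-\kappa}\,da\right|\le C\left(\delta^{\frac{\eta-q}{1+\eta}}+\frac{\delta^{-\kappa}}{\beta}\right). \tag{6}
$$

*(iii) (DK.) If $\eta>q$, there are $\varepsilon,a_1,a_2>0$, independent of $\beta$ and $G$, such that $H_\beta\ge1+\varepsilon$ on $[(1-\varepsilon)x_*,x_*]$ for some $x_*\in[a_1\beta,a_2\beta]$.*

The right side of (6) vanishes as $\beta\to\infty$ and then $\delta\to0$. In this limit the area between the tail and the power law, counted with sign, is zero. For $\eta=1$, the condition $\eta>q$ reads $2\kappa<4$.

*Proof.* Choose $\delta_0<1$ with $K\delta_0^\eta\le1/2$, and define

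$$
\omega(\delta)=\int_1^\infty\min\{1,\delta^\eta t^{1+\eta}\}\,t^{-\kappa-1}\,dt .
$$

This function is increasing and tends to zero with $\delta$. For $\delta\le1$ it satisfies $\max\{\delta^\eta,\delta^\kappa\}\le\kappa\,\omega(\delta)$. The main estimate is

$$
\mathbb E(R-z)^+=\frac Dq\,z^{-q}\big(1+O(\epsilon_z)\big),\qquad \epsilon_z=\frac1z+\omega(z/\beta),\qquad 1\le z\le\delta_0\beta . \tag{7}
$$

*Step 1: the steady state.* Let $\pi$ be the law of $X_0$, and set

$$
g(x)=\mathbb E[G_0\mid X_0=x],\qquad J(x)=\mathbb E[qX_0-p;\,X_0>x].
$$

Itô's formula and stationarity give $\mathbb E[X(1+X)Gf''(X)]=\mathbb E[(qX-p)f'(X)]$ for $f\in C^2$. Hence $\mathbb EX=\theta$ and

$$
x(1+x)g(x)\,\pi(dx)=J(x)\,dx .
$$

On $(0,\delta_0\beta]$ we have $g\ge1/2$, so $\pi$ has a density there and

$$
J'=\frac{p-qx}{x(1+x)g}\,J,\qquad J(x)=c_\beta\,x^p(1+x)^{-p-q}\big(1+O((x/\beta)^\eta)\big) \tag{8}
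$$

for some constant $c_\beta$. There is no atom at zero, because $p\,\pi(\{0\})=J(0+)=0$. Moreover,

$$
\mathbb P(X>\delta_0\beta)\le \frac{J(\delta_0\beta)}{q\delta_0\beta-p}\le Cc_\beta\,\beta^{-\kappa}.
$$

Normalization now gives $c_\beta=c\,(1+O(\omega(1/\beta)))$. In particular, $\mathbb P(X>x)\le Cx^{-\kappa}$ for all $x>0$.

Let $\pi_0(dx)=c\,x^{-\kappa-1}dx$ on $(0,\infty)$. The preceding estimates imply

$$
\frac{d\pi}{d\pi_0}(x)=1+O\Big(\frac1x+\omega(z/\beta)\Big)\quad(1\le x\le z),\qquad |\pi-\pi_0|\big((z,\infty)\big)\le C\epsilon_z z^{-\kappa}. \tag{9}
$$

They also give

$$
\mathbb E[X;\,X>z]=\frac{J(z)+p\,\mathbb P(X>z)}{q}=\int_z^\infty x\,\pi_0(dx)+O(\epsilon_z z^{-q}). \tag{10}
$$

Eq. (10) is where linear mean reversion matters most. It determines the first moment above $z$ without any information about $\pi$ near the ceiling.

*Step 2: comparison with geometric Brownian motion.* Condition on $\mathcal F_0$, write $x=X_0$, and let $\|\cdot\|_k$ denote the conditional $L^k$ norm. Since $G$ is bounded, the Burkholder–Davis–Gundy (BDG) and Gronwall inequalities give $\|\sup_{t\le T}X_t\|_k\le C_k(1+x)$ for every $k$.

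We have $d\xi=-q\xi\,dt+\sqrt2\,\xi\,dW$ and

$$
\big|\sqrt{X(1+X)G}-X\big|\le C\big(1+X(X/\beta)^\eta\big).
$$

The same two inequalities therefore bound $\|\sup_{t\le T}|X_t-x\xi_t|\|_k$ by $C_k(1+x(x/\beta)^\eta)$. Consequently

$$
\|R\|_k\le C_k(1+x),\qquad \|R-xR_*\|_k\le C_k\big(1+x(x/\beta)^\eta\big). \tag{11}
$$

For $R=A_T$ this is immediate. For sums of squared returns, the first bound follows from BDG and implies the second when $x\le1$. When $x>1$, use $|\sqrt X-\sqrt{x\xi}|\le|X-x\xi|/\sqrt{x\xi}$ together with BDG and Hölder's inequality; $\sup_{t\le T}\xi_t^{-1}$ has all moments.

The variable $R_*$ is independent of $\mathcal F_0$ and has all positive moments. By the linear drift and the Itô isometry,

$$
\mathbb E[R\mid\mathcal F_0]=\theta T+(x-\theta)\frac{1-e^{-qT}}q=x\,\mathbb ER_*+O(1). \tag{12}
$$

*Step 3: proof of (7).* Direct integration gives

$$
\int_0^\infty\mathbb E(xR_*-z)^+\,\pi_0(dx)=\frac Dq\,z^{-q}.
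$$

We compare this with $\mathbb E(R-z)^+$ separately on $x\le z$ and on $x>z$.

For $x\le z$, take $k=\kappa+2$. The two positive parts differ only if $\max\{R,xR_*\}>z$. By (11) and the Cauchy–Schwarz and Markov inequalities, their conditional expectations differ by at most

$$
Cz\epsilon_z\big((1+x)/z\big)^k .
$$

The $\pi$-integral of this over $[0,z]$ is $O(\epsilon_zz^{-q})$. Since $\mathbb E(xR_*-z)^+\le Cz(x/z)^k$, replacing $\pi$ by $\pi_0$ costs $O(\epsilon_zz^{-q})$ on $[1,z]$ by (9), and $O(z^{1-k})$ on $[0,1]$.

For $x>z$, write $(R-z)^+=(R-z)+(z-R)^+$, and likewise for $xR_*$. The linear parts agree to $O(\epsilon_zz^{-q})$ by (9), (10) and (12). The conditional expectations of the remaining parts differ by at most

$$
C\min\{z,\,1+x(x/\beta)^\eta\}.
$$

By Step 1 and the definition of $\omega$, the $\pi$-integral of this over $x>z$ is $O(\epsilon_zz^{-q})$. Finally, $(z-xR_*)^+\le z$, so (9) lets us replace $\pi$ by $\pi_0$ at the same cost. This proves (7).

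*Step 4: conclusions.* The probability $\mathbb P(R>z)$ lies between the averages of the tail over $[z,(1+h)z]$ and over $[(1-h)z,z]$. Evaluating these by (7) and letting $h\to0$ proves the limit in (i). The upper bound in (i) follows from

$$
\mathbb P(R>x)\le\mathbb E\min\big\{1,\,C_k\big((1+X_0)/x\big)^k\big\},\qquad k=\kappa+j,
$$

together with $X_0\le\beta$ and the tail bound of Step 1.

If $\eta>q$, extending the integral that defines $\omega$ down to zero gives $\omega(\delta)\le C\delta^{\eta\kappa/(1+\eta)}$. Then (7) at $z=\delta\beta$ is (6).

For (iii), choose $a_2\ge1$ so that $H_\beta(a\beta)\le1/2$ for $a\ge a_2$. That range contributes at most $-a_2^{-q}/(2q)$ to the integral in (6). Choose $\delta=a_1$ small, and then $\beta$ large, so that the right side of (6) is at most $a_2^{-q}/(4q)$. The integral over $[a_1,a_2]$ is then at least $a_2^{-q}/(4q)$. Hence

$$
H_\beta(x_*)\ge1+\tfrac14(a_1/a_2)^q
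$$

for some $x_*\in[a_1\beta,a_2\beta]$. Since $H_\beta(x)\ge(x/x_*)^\kappa H_\beta(x_*)$ for $x\le x_*$, (iii) follows. ∎

The theorem allows $G\le1$, so DK can result purely from a reduction of noise. It also applies, for $q<1$, to $G=(1-X/\beta)^2$, whose steady-state density vanishes to infinite order at the ceiling. The excess therefore does not require probability to pile up at the endpoint.

## 3. Exact Tail of Realized Variance in the Modified Generalized Beta Model

For the rest of the paper $G=1-X/\beta$ with $\beta>\theta$, and $R=A_T$ unless stated otherwise. The differential equation in (8) now holds on all of $(0,\beta)$ and gives the steady state of [4],

$$
\pi(x)=c_\beta\,x^{p-1}(1-x/\beta)^{q_\beta-1}(1+x)^{-p-q_\beta-1},\qquad q_\beta=\frac{q\beta-p}{\beta+1},\qquad c_\beta\to c. \tag{13}
$$

On the scale of the ceiling, the relevant process and measure on $(0,1]$ are

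$$
dY=-qY\,dt+Y\sqrt{2(1-Y)}\,dW,\qquad m(dy)=y^{-q-2}(1-y)^{q-1}dy . \tag{14}
$$

The equations for $X$ and $Y$ have pathwise unique solutions by the Yamada–Watanabe theorem [17]. The equation for $\ln Y$ shows that $Y$ stays positive and tends to zero. Put

$$
\Phi_T(a)=\int m(dy)\,\mathbb P_y\Big(\int_0^TY_t\,dt>a\Big),\qquad I_T=\int_0^T\xi_t\,dt,\qquad M(T)=\frac{\mathbb EI_T^\kappa}{\kappa},
$$

so that $D=cM(T)$.

**Theorem 2.** *Let $p,q,T>0$. At every continuity point $a>0$ of $\Phi_T$,*

$$
\lim_{\beta\to\infty}H_\beta(a\beta)=\frac{a^\kappa\,\Phi_T(a)}{M(T)} . \tag{15}
$$

*For $s>0$, let $\nu>\kappa$ solve $\nu(\nu-\kappa)=s$, and let $\lambda_j=(j+\nu)(j+\nu-1)$. Then, for every $a>0$,*

$$
\int_0^\infty e^{-sT}\Phi_T(a)\,dT=\left(\frac{\Gamma(\nu-q)}{s\,\Gamma(\nu)}\right)^{2}\sum_{j\ge0}\frac{(2j+2\nu-1)\,\Gamma(j+q)\,\Gamma(j+2\nu-1)}{j!\;\Gamma(j+2\nu-q)}\,\lambda_j\,e^{-\lambda_ja}. \tag{16}
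$$

*As $T\to\infty$, the right side of (15) converges to $\Gamma(\kappa)\,a^\kappa\,\Theta(a)$, where*

$$
\Theta(a)=\sum_{j\ge0}w_j\,e^{-(j+q)(j+q+1)a},\qquad w_j=\frac{(2j+2q+1)\,\Gamma(j+2q+1)}{\Gamma(\kappa)^2\,j!}. \tag{17}
$$

*Proof.* By (13), $\beta^\kappa$ times the law of $X_0/\beta$ converges to $c\,m$ in total variation on each $[\delta,1]$. The coefficients of the SDE for $X/\beta$ converge uniformly to those of (14). Tightness and uniqueness then give weak convergence to $Y$ from each starting point. By (11) with $k>\kappa$, starting points below $\delta$ contribute at most $C\delta^{k-\kappa}+o(1)$ to $\beta^\kappa\mathbb P(A_T>a\beta)$. The same bound holds for $\Phi_T(a)$. This proves (15).

Let $\tau_a$ be the time at which $\int_0^tY$ reaches $a$, and define

$$
Q_af(y)=\mathbb E_y\big[e^{-s\tau_a}f(Y_{\tau_a});\,\tau_a<\infty\big].
$$

The left side of (16) equals $s^{-1}\langle y^{-1},Q_a1\rangle$, where the pairing is integration against $y\,m(dy)$.

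Let $P_j$ be the Jacobi polynomials [18] for the weight $w(y)=y^{2\nu-\kappa}(1-y)^{q-1}$, normalized by

$$
wP_j=\frac1{j!}\frac{d^j}{dy^j}\big[y^j(1-y)^jw\big].
$$

They satisfy $y(1-y)P_j''+(2\nu-q-2\nu y)P_j'+j(j+2\nu-1)P_j=0$. Therefore $e_j=y^\nu P_j$ satisfies

$$
y^2(1-y)e_j''-qy\,e_j'=(s-\lambda_jy)\,e_j .
$$

It follows that $\exp(-st+\lambda_j\int_0^tY)\,e_j(Y_t)$, stopped at $\tau_a$, is a bounded martingale. Hence $Q_ae_j=e^{-\lambda_ja}e_j$.

The $e_j$ are an orthogonal basis of $L^2(y\,m)$, with

$$
\langle e_j,e_j\rangle=\frac{\Gamma(j+2\nu-q)\,\Gamma(j+q)}{(2j+2\nu-1)\,j!\,\Gamma(j+2\nu-1)} .
$$

Uniform approximation by polynomials gives

$$
\langle f_1,Q_af_2\rangle=\sum_{j\ge0}e^{-\lambda_ja}\,\frac{\langle f_1,e_j\rangle\langle f_2,e_j\rangle}{\langle e_j,e_j\rangle} \tag{18}
$$

whenever $y^{-\nu}f_1$ and $y^{-\nu}f_2$ are continuous on $[0,1]$. Let nonnegative functions of this kind increase to $y^{-1}$ and to $1$. The left side converges monotonically. The right side converges by domination, because $\int y^\nu dm<\infty$ while $\sup|P_j|$ and $\langle e_j,e_j\rangle^{-1}$ grow at most polynomially in $j$.

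Integrating by parts $j$ times gives, for $b=\nu$ and $b=\nu+1$,

$$
\int_0^1y^{-b}\,wP_j\,dy=\frac{\Gamma(b+j)}{\Gamma(b)\,j!}\,B(2\nu-q-b,\;j+q).
$$

Thus

$$
\langle1,e_j\rangle=\frac{\Gamma(\nu-q)\,\Gamma(j+q)}{\Gamma(\nu)\,j!},\qquad\langle y^{-1},e_j\rangle=\frac{\lambda_j}s\,\langle1,e_j\rangle .
$$

Substitution in (18) proves (16).

As $s\to0$ we have $\nu\to\kappa$, and (16) is asymptotic to $\Theta(a)/s^2$. Since $\Phi_T(a)$ increases with $T$, Karamata's Tauberian theorem gives $\Phi_T(a)\sim T\,\Theta(a)$.

In our units, Yor's identity [9] states that $I_T$, at an independent exponential time of rate $s$, is distributed as the ratio of independent $\mathrm{Beta}(1,\nu-\kappa)$ and $\mathrm{Gamma}(\nu)$ variables. Taking the moment of order $\kappa$,

$$
\int_0^\infty e^{-sT}M(T)\,dT=\Gamma(\kappa)\left(\frac{\Gamma(\nu-q)}{s\,\Gamma(\nu)}\right)^2 .
$$

The same Tauberian theorem gives $M(T)\sim T/\Gamma(\kappa)$, which completes the proof. ∎

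Eq. (17) has a geometric meaning. For integer $d=2\kappa$, the conformal Laplacian $-\Delta+d(d-2)/4$ on the unit sphere $S^d$ has eigenvalues $(j+q)(j+q+1)$ with multiplicities $w_j\Gamma(\kappa)^2/\Gamma(d)$. The volume of the sphere is $(4\pi)^{d/2}\Gamma(\kappa)/\Gamma(d)$. Therefore $\Gamma(\kappa)a^\kappa\Theta(a)$ is the diagonal heat kernel of this operator at time $a$, divided by the Euclidean value $(4\pi a)^{-d/2}$. For other $d$, (17) continues the same formula.

The first heat coefficient of this operator is $d(4-d)/12$, which suggests a transition at $d=4$ for long windows. We now show that the transition occurs there at every window, and that for $d\ge4$ there is no excess anywhere in the tail.

**Theorem 3.** *Fix $p,T>0$. In the mGB model, $A_T$ has DK if and only if $q<1$. More precisely, Theorem 1(iii) holds for $q<1$, while for $q\ge1$*

$$
\limsup_{\beta\to\infty}H_\beta(x_\beta)\le1\quad\text{whenever }x_\beta\to\infty, \tag{19}
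$$

*with strict inequality if $x_\beta/\beta\to a>0$. The same dichotomy holds for the squared return over the window ($n=1$ in (4)) when $W$ and $W'$ are independent.*

*Proof.* For $q<1$, apply Theorem 1 with $K=\eta=1$.

Let $q\ge1$. We show that $a^\kappa\Phi_T(a)<M(T)$ for all $a>0$. Since $\Phi_T(a)=0$ for $a\ge T$, assume $a<T$. We use the expansions, valid for $0<u<\pi/2$,

$$
\ln\frac u{\sin u}=\sum_{k\ge1}b_ku^{2k},\qquad-\ln\cos u=\sum_{k\ge1}(4^k-1)\,b_ku^{2k}, \tag{20}
$$

in which all $b_k>0$, $b_1=1/6$ and $b_2=1/180$. Differentiating them gives

$$
\tan u\ge3\Big(\frac1u-\cot u\Big),\qquad\frac1{\sin^2u}\ge\frac1{u^2}+\frac13 . \tag{21}
$$

*Comparison of paths.* Use accumulated variance as the clock, and write $Y_{\tau_a}=\sin^2U_a$ with $U_0=u$. The process does not reach $Y=1$, because its scale density $y^q(1-y)^{-q}$ is not integrable there. Until $U$ hits zero, Itô's formula gives

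$$
dU=\frac{d\widehat W}{\sqrt2}-\frac{(2q+1)\cot U+(2q-1)\tan U}{4}\,da
$$

for a Brownian motion $\widehat W$. The square root of $u^2\xi$, run on its own accumulated-variance clock, satisfies

$$
dU^*=\frac{d\widehat W}{\sqrt2}-\frac{2q+1}{4U^*}\,da,\qquad U_0^*=u .
$$

Drive both equations by the same $\widehat W$. Since $3(2q-1)\ge2q+1$, the first inequality in (21) shows that the drift of $U$ is at most that of $U^*$ at each point. Both drifts are locally Lipschitz, so $U\le U^*$ until $U$ hits zero.

The corresponding calendar times are $\tau_a=\int_0^a\sin^{-2}U$ and $\tau_a^*=\int_0^a(U^*)^{-2}$. By the second inequality in (21), $\tau_a^*\le\tau_a-a/3$ whenever $\tau_a<\infty$. With $T'=T-a/3$, this gives

$$
\mathbb P_{\sin^2u}\Big(\int_0^TY_t\,dt>a\Big)\le\mathbb P\big(u^2I_{T'}>a\big). \tag{22}
$$

*Comparison of initial measures.* In the variable $v=u^2$,

$$
m(dy)=\Big(\frac u{\sin u}\Big)^{2q+3}(\cos u)^{2q-1}\;v^{-q-2}\,dv .
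$$

By (20), the logarithm of the trigonometric factor decreases with $q$. At $q=1$ it equals

$$
\sum_{k\ge1}(6-4^k)\,b_k\,v^k\le\frac v3-\frac{v^2}{18}\le\ln\Big(1+\frac v3\Big).
$$

Combining this with (22),

$$
a^\kappa\Phi_T(a)\le a^\kappa\int_0^\infty\Big(1+\frac v3\Big)v^{-q-2}\,\mathbb P(vI_{T'}>a)\,dv=M(T')+\frac a{3q}\,\mathbb EI_{T'}^q . \tag{23}
$$

*Convexity.* By time reversal, $I_t$ has the law of $S_t=\xi_t\int_0^t\xi_{t'}^{-1}dt'$, which solves $dS=(1-qS)\,dt+\sqrt2\,S\,dW$. Itô's formula for $S^\kappa$ gives $M'(t)=\mathbb EI_t^q$. This is strictly increasing, so $M$ is strictly convex. As $q\ge1$, the right side of (23) is at most

$$
M(T')+\frac a3\,M'(T')<M(T).
$$

The bound (23), taken as zero for $a\ge3T$, is continuous and valid for all $a>0$. Together with (15) and monotonicity of the tail, it gives the strict form of (19) when $x_\beta/\beta\to a\in(0,\infty)$. The cases $x_\beta/\beta\to0$ and $x_\beta/\beta\to\infty$ follow from Theorem 1(i). Passing to subsequences proves (19).

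Finally, an uncorrelated squared return is distributed as $N^2A_T$, with $N$ an independent standard normal variable. Its ratio (5) is

$$
\frac{\mathbb E\big[|N|^{2\kappa}H_\beta(x/N^2)\big]}{\mathbb E|N|^{2\kappa}} .
$$

Since $H_\beta$ is uniformly bounded, the reverse Fatou lemma gives (19) for this ratio too. ∎

## 4. Long Windows and Application to Market Volatility

For $q<1$, fluctuations over very long windows are dominated by excursions on the scale of the ceiling. In this regime we obtain the whole distribution.

**Theorem 4.** *In the mGB model, let $0<q<1$, $L>0$ and $T=L\beta^\kappa/c$. As $\beta\to\infty$, $(A_T-\theta T)/\beta$ converges in distribution to a centered infinitely divisible variable $Z$. It has no Gaussian part and no negative jumps, and its Lévy measure gives mass $L\,\Theta(a)$ to $(a,\infty)$. For imaginary $\mu$, $\mathbb Ee^{-\mu Z}=e^{L\Psi(\mu)}$, where*

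$$
\Psi(\mu)=\frac{|\Gamma(-q)|}{\pi\,\Gamma(\kappa)}\;\mu\cos(\pi\zeta)\,\Gamma\big(q+\tfrac12+\zeta\big)\,\Gamma\big(q+\tfrac12-\zeta\big),\qquad\zeta^2=\tfrac14-\mu . \tag{24}
$$

*Proof.* Fix an imaginary $\mu\neq0$. Let $f(y)$ be ${}_2F_1(-\tfrac12+\zeta,-\tfrac12-\zeta;q;1-y)$ divided by its value at $y=0$, which is nonzero by Gauss's formula. Then $f$ is smooth on $(0,1]$ and

$$
\chi:=y(1-y)f''=qf'+\mu f .
$$

The connection formula between $0$ and $1$ [18] writes $f$ as a function analytic at zero plus $\kappa^{-1}\Psi(\mu)\,y^\kappa(1+O(y))$. Since $q<1$, we obtain $|\chi(y)|\le Cy^q$ and $y^{-q}\chi(y)\to q\Psi(\mu)$ as $y\to0$.

Put $Z_t=(A_t-\theta t)/\beta$. By Itô's formula, the drift of $e^{-\mu Z_t}f(X_t/\beta)$ is exactly

$$
\beta^{-1}(1+\theta)\,\chi(X_t/\beta)\,e^{-\mu Z_t}.
$$

To justify this at zero, apply the formula to $f((y+h)/(1+h))$ and let $h\to0$; both $f'$ and $yf''$ are continuous there.

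Since $\mathbb EX=\theta$, we have $f(X/\beta)\to1$ and $\beta^q\chi(X/\beta)-q\Psi X^q\to0$ in $L^1$. Write $t(l)=l\beta^\kappa/c$ and $\varphi_\beta(l)=\mathbb Ee^{-\mu Z_{t(l)}}$. Locally uniformly in $L$,

$$
\varphi_\beta(L)=1+\frac{(p+q)\Psi}{c}\int_0^L\mathbb E\big[e^{-\mu Z_{t(l)}}X_{t(l)}^q\big]\,dl+o(1). \tag{25}
$$

We next factorize the expectation. Let $\ell=\sqrt\beta$; times $t<\ell$ contribute $o(1)$ to (25). For $t\ge\ell$ we have $\mathbb E|Z_t-Z_{t-\ell}|\le2\theta\ell/\beta\to0$. By Hölder's inequality, $Z_t$ can therefore be replaced by $Z_{t-\ell}$.

Two solutions driven by the same noise remain ordered, so their mean distance decays exactly as $e^{-qt}$. Comparing with a stationary solution gives

$$
\big|\mathbb E[X_t^q\mid\mathcal F_{t-\ell}]-\mathbb EX^q\big|\le\big(e^{-q\ell}(X_{t-\ell}+\theta)\big)^q .
$$

Also $\mathbb EX^q\to c\,B(p+q,1)=c/(p+q)$. Thus (25) becomes

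$$
\varphi_\beta(L)=1+\Psi\int_0^L\varphi_\beta(l)\,dl+o(1),
$$

and Gronwall's inequality gives $\varphi_\beta(L)\to e^{L\Psi}$.

It remains to identify the limit. The function $\Psi$ is meromorphic in $\mu$ and has a double zero at the origin. Its poles are at $\mu=-\Lambda_j$, where $\Lambda_j=(j+q)(j+q+1)$. They are simple, with residues $\Lambda_jw_j$. The reflection formula gives

$$
\Psi(\mu)=\frac{|\Gamma(-q)|}{\Gamma(\kappa)}\,\mu\,\frac{\cos\pi\zeta}{\cos\pi(\zeta-q)}\,\frac{\Gamma(\zeta+q+\frac12)}{\Gamma(\zeta-q+\frac12)} .
$$

Hence $\Psi/\mu^2=O(|\mu|^{q-1})$ on the arcs $|\zeta|=k+q$, $\operatorname{Re}\zeta\ge0$, for large integers $k$. These arcs are full circles in the $\mu$ plane, so Cauchy's theorem yields

$$
\Psi(\mu)=\sum_{j\ge0}\frac{w_j\,\mu^2}{\Lambda_j(\Lambda_j+\mu)}=\mu\int_0^\infty(1-e^{-\mu a})\,\Theta(a)\,da . \tag{26}
$$

This is the Lévy–Khintchine exponent of the stated law. ∎

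The excess survives in this limit. For real $\mu\to\infty$, Stirling's formula gives $\Psi(\mu)/\mu=|\Gamma(-q)|\,\mu^q/\Gamma(\kappa)+O(\mu^{q-1})$. By (26),

$$
\lim_{\mu\to\infty}\int_0^\infty(1-e^{-\mu a})\Big(\Theta(a)-\frac{a^{-\kappa}}{\Gamma(\kappa)}\Big)\,da=0 . \tag{27}
$$

The bracket is negative for large $a$, so it must be positive somewhere. The cutoffs of [14, 15, 16], which only lower the stable Lévy measure, cannot produce this law.

The empirical inverse cubic law of returns [19] corresponds to $q=1/2$ and to the three-dimensional sphere. In that case

$$
\Psi(\mu)=4\mu\,\zeta\cot\pi\zeta,\qquad\Theta(a)=\frac8\pi\sum_{k\ge1}k^2e^{-(k^2-1/4)a}.
$$

At $a=2$ the ratio $\Gamma(\kappa)a^\kappa\Theta(a)$ is about $1.44$, so the long-window tail lies 44% above the Black Swan line before it plunges.

The mGB fits in [4] give tail exponents $\alpha(q+1)$ between $3.4$ and $3.7$ for windows of 2 to 21 days, which is inside the range where Theorem 1 forces an excess. For one day they give $4.3$, and [7] finds the daily data closest to Black Swan behavior. This agreement is suggestive, but it is not a statistical test. Our model has a single exponent for all windows, the fits allow $\alpha\ne2$, and the largest observed values of RV come from only a few crises.

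## 5. Summary

We have proved the following results, all for a high ceiling.

- In the mean-reverting model (2), every admissible ceiling with $\eta>q$ produces a power law, an excess above it, and a plunge. The excess and the deficit have asymptotically equal areas, as in (6). This holds at each fixed window, for integrated variance and for sums of squared returns.
- In the mGB model, the tail of integrated variance is given for every window by (15) and (16). Its long-window limit is the spherical heat trace (17).
- At each fixed window, integrated variance in the mGB model has DK exactly when the tail exponent of RV is below 4. The condition $\eta>q$ is therefore sharp at $\eta=1$.
- For $q<1$ and windows of order $\beta^{q+1}$, centered and rescaled integrated variance in the mGB model converges to the explicit law (24).

We have not determined whether the excess is absent for $q\ge1$ when RV is computed from several returns, or from returns with leverage. It would also be of interest to find the threshold when the mean-reverting quantity is a power of volatility other than its square.
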